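# Higher-Order Coverage and the Limits of Design in Offline Preference-based RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Under feature coverage, guarantees for offline preference methods such as DPO require a number of comparisons exponential in the reward range $R$. Better losses and experimental design have both been proposed as remedies. We determine what they can achieve for linear Bradley–Terry rewards in dimension $d$, measured by KL divergence from the optimal policy. Every method that outputs a log-linear policy has worst-case error $\Omega(R)$, whatever its loss and design, until it has exponentially many comparisons. Ignoring the data does as well. A policy that hedges over plausible rewards does much better, provided the design covers polynomials in the features. With $n=d^\alpha$ comparisons, $2j+1<\alpha<2j+3$ and $\log d\ll R=d^{o(1)}$, the minimax error over all designs and learners is $(R/\log d)^{1/j}$, up to a factor $O(\log R)$. Quasi-polynomially many comparisons reduce the error to $O(\log^3R)$.

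## 1 Introduction

Offline alignment methods, including DPO (Rafailov et al., 2023), IPO (Azar et al., 2024) and SLiC (Zhao et al., 2023), fit a policy to comparisons collected in advance. Agarwal, Dann and Marinov (2025) analyze this family as loss minimization. They bound the KL divergence from a benchmark policy in terms of the excess loss, a coverage coefficient and the curvature of the loss. For linear classes their coverage condition involves only feature covariances, so it can hold on exponentially large response spaces. However, their bound grows exponentially with the range of the rewards, as does the earlier bound of Zhu et al. (2023). They conclude by suggesting two remedies: changing the loss, and designing the data collection.

Some exponential dependence is easy to explain. Suppose the reward gap between two responses is either $R/2$ or $R$, and the base policy gives the better one probability $e^{-3R/4}$. The two optimal policies are very different, and distinguishing them takes $e^{\Omega(R)}$ labels. Yet little is lost here, since the uniform policy is within KL divergence $\log2$ of both. In general the base policy is within $R$ of the optimum without using any data. The substantive question is where, between a constant and $R$, the error lies when the dataset is not exponentially large.

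This paper answers that question, and makes the following contributions.

1. **No loss suffices.** A learner that outputs a member of the log-linear class has worst-case error $\Omega(R)$ under every design, although the class contains the optimal policy.
2. **Coverage has a hierarchy.** If the data cover polynomials of degree $j$ in the features, a hedged policy has error $\widetilde O(R^{1/j})$ from polynomially many comparisons. The exponent is optimal for every $j$. Covariance coverage is the case $j=1$, where the worst-case gain over ignoring the data is only logarithmic.
3. **We find the minimax error over all designs.** As the budget grows, its exponent passes through $1,1/2,1/3,\ldots$, with transitions at $n=d^5,d^7,\ldots$

| Design | Learner | Comparisons | Worst-case KL |
|---|---|---|---|
| best | best log-linear | up to $e^{c\min(d,R)}$ | $\Theta(R)$ |
| covariance coverage | any | polynomial | $\Omega(R/\log(nd))$ |
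| best | best | $d^\alpha$, $2j+1<\alpha<2j+3$ | $(R/\log d)^{1/j}$, up to $\log R$ |
| order $\lceil\log R\rceil$ | hedged | $(dR)^{O(\log R)}$ | $O(\log^3R)$ |

*Table 1: Results at temperature $\beta=1$. The third row assumes $\log d\ll R=d^{o(1)}$.*

## 2 Problem Setup

**Preference data.** Let $\mathcal X$ and $\mathcal Y$ be finite sets of prompts and responses. None of our bounds depends on their sizes. A feature map $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ is known, and the reward $r^\star=\langle\theta^\star,\phi\rangle$ is unknown. Each of $n$ samples consists of an independent prompt $x\sim D_x$, two responses $y,y'$, and a conditionally independent label $\omega\in\{-1,1\}$ with

$$\mathbb P(\omega=1\mid x,y,y')=p^\star(x,y,y'):=\sigma\big(r^\star(x,y)-r^\star(x,y')\big),\qquad \sigma(u)=\frac1{1+e^{-u}}.$$

**Policies.** Fix a base policy $\mu$ of full support and a temperature $\beta\in(0,1]$. For a reward $r$, write $\pi_r\propto\mu e^{r/\beta}$. The benchmark is the KL-regularized optimum $\pi^\star=\pi_{r^\star}$. It belongs to the log-linear class $\Pi=\{\pi_{\langle\theta,\phi\rangle}:\theta\in\mathbb R^d\}$.

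A *learner* is any randomized map from datasets to policies. It is *proper* if its output always lies in $\Pi$. Minimizing any loss over a subset of $\Pi$, with any regularizer or stopping rule, gives a proper learner.

**Designs.** A *design* is a rule, fixed before any data are seen, for choosing $(y,y')$ given $x$. It may use the known parameters, the index of the sample and private randomness. It may not use $\theta^\star$ or, unless stated otherwise, $D_x$. Our upper bounds need only draw $y,y'$ independently from a known sampling policy $D_y(\cdot\mid x)$.

## 3 Analysis Framework and Main Results

### 3.1 Analysis Framework

**Performance criterion.** We use the criterion of Agarwal et al. (2025),

$$\operatorname{Risk}(\hat\pi)=\mathbb E\,\mathrm{KL}\big(\pi^\star(\cdot\mid x)\,\|\,\hat\pi(\cdot\mid x)\big),$$

with the expectation taken over the data and a fresh prompt $x\sim D_x$.

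**Assumption 3.1 (Range).** For a known $R\ge2$, we have $r^\star(x,y)-r^\star(x,y')\le R$ for all $y,y'$ and all $x$ in the support of $D_x$.

Put $S=R/\beta$. Then $\pi^\star\le e^S\mu$, so $\operatorname{Risk}(\mu)\le S$.

**Coverage.** For an integer $j\ge1$, define the leverage of order $j$ by

$$\Lambda_j(x,y)=\sup\Big\{p(\phi(x,y))^2:\ \deg p\le j,\ \ \mathbb E_{y'\sim D_y(\cdot\mid x)}\,p(\phi(x,y'))^2\le1\Big\},$$

where $p$ ranges over real polynomials in $d$ variables.

**Assumption 3.2 (Coverage of order $j$).** $\mathbb E_{x\sim D_x,\,y\sim\pi^\star}\Lambda_j(x,y)\le C$.

For a single prompt, the case $j=1$ is the trace form of covariance coverage. It implies Assumption 3.4 of Agarwal et al. (2025) with the same constant. With several prompts, our condition differs from theirs in computing leverage within each prompt.

Coverage of any order can be arranged by design. The theorem of Kiefer and Wolfowitz (1960) states that every $N$-dimensional space of functions on a finite set admits a distribution under which $\max_y p(y)^2\le N\,\mathbb Ep^2$ for all $p$ in the space. Applying it at each prompt gives $\Lambda_j\le\binom{d+j}{j}$ everywhere. We call this the *design of order $j$*.

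**The hedged policy.** Let $\hat p$ be any estimate of the preference probabilities such that

$$\mathbb E(\hat p-p^\star)^2\le\epsilon,\tag{1}$$

where the expectation is over the data and a fresh sample. By Pinsker's inequality, a DPO solution with expected excess loss at most $2\epsilon$ qualifies.

For each prompt, let $V_x$ be the set of functions $r:\mathcal Y\to[0,R]$ that are affine in $\phi(x,\cdot)$ and satisfy

$$\mathbb E_{y,y'\sim D_y(\cdot\mid x)}\big(\sigma(r(y)-r(y'))-\hat p(x,y,y')\big)^2\le S\epsilon.$$

Let $G_x=\{y:\Lambda_j(x,y)\le CS\}$. The hedged policy is

$$\hat\pi(y\mid x)\ \propto\ \mu(y\mid x)+\mathbf 1\{y\in G_x\}\max_{r\in V_x}\pi_r(y\mid x),\tag{2}$$

where an empty maximum is zero. This is a form of normalized maximum likelihood (Shtarkov, 1987).

### 3.2 Main Results

Below, $c>0$ is a sufficiently small absolute constant and $K$ a sufficiently large one.

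**Theorem 3.3 (Upper bound).** *Suppose Assumptions 3.1 and 3.2 hold. Let $w\in[1,R]$, and suppose (1) holds with $\epsilon=C^{-2}e^{-2w}S^{-112j}$. Then the policy (2) satisfies*

$$\operatorname{Risk}(\hat\pi)\le B:=200\,j^2\,(R/w)^{1/j}\log S.$$

*Moreover, $\hat\pi(y\mid x)\ge e^{-B}\pi^\star(y\mid x)$ with probability at least $1-2/S$ over the data, $x\sim D_x$ and $y\sim\pi^\star$.*

**Theorem 3.4 (Lower bound for all learners).** *Let $h=(R/\log(10nd))^{1/j}$ and suppose $Kj^2\le h\le d/2$. In each of the following cases there is a problem $(\mathcal X,\mathcal Y,\phi,\mu)$ on which every learner has risk at least $ch$ for some $(\theta^\star,D_x)$ satisfying Assumption 3.1.*

*(a) There is one prompt, and the data come from a particular sampling policy with $\Lambda_j\le R^4$ everywhere.*

*(b) The learner chooses the design, and $n\le(d/(Kh^2))^{2j+3}$.*

*(c) The learner chooses the design knowing $D_x$, and $n\le(d/(Kh^2))^{2j+2}$.*

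**Theorem 3.5 (Lower bound for proper learners).** *Suppose $\min(d,R)\ge K$ and $n\le e^{c\min(d,R)}$. There is a problem with one prompt on which every design and every proper learner have risk at least $cS$ for some $\theta^\star$ satisfying Assumption 3.1.*

To combine these results, take $\beta=1$ and define

$$\mathfrak M(n,d,R)=\sup_{\mathcal X,\mathcal Y,\phi,\mu}\ \inf_{\text{design, learner}}\ \sup_{\theta^\star,D_x}\operatorname{Risk}(\hat\pi),$$

where the last supremum is subject to Assumption 3.1.

**Corollary 3.6 (Minimax error).**

*(a) Fix $j\ge1$ and $\alpha\in(2j+1,2j+3)$. Let $d\to\infty$ with $R=d^{o(1)}$ and $R/\log d\to\infty$. Then, with constants depending only on $\alpha$,*

$$\Big(\frac R{\log d}\Big)^{1/j}\ \lesssim\ \mathfrak M(\lceil d^\alpha\rceil,d,R)\ \lesssim\ \Big(\frac R{\log d}\Big)^{1/j}\log R.$$

*(b) For all $d,R,j$, a budget of $(dR)^{O(j)}$ gives $\mathfrak M=O(j^2R^{1/j}\log R)$. In particular, a budget of $(dR)^{O(\log R)}$ gives $\mathfrak M=O(\log^3R)$.*

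*(c) For $d=R\to\infty$ and fixed $a>0$, achieving $\mathfrak M\le(\log R)^a$ requires $n\ge R^{\Omega(\log R/\log\log R)}$.*

**Remark 3.7 (Choice of loss function).** The loss enters Theorem 3.3 only through the prediction error (1). With $w=1$, the proof uses only that the link $\sigma$ is continuous and nondecreasing, with slope bounded below on $[-2,2]$. Curvature at large margins plays no role. Conversely, Theorem 3.5 shows that no amount of curvature rescues a method that returns a single member of $\Pi$.

**Remark 3.8 (Meaning of the error).** The bounds measure the logarithm of the number of draws needed to find a good response. Theorem 3.3 replaces the density ratio $e^S$ of the base policy by $e^B$, outside an event of small probability. In the instances of Theorem 3.4, every learner assigns the best response probability $e^{-\Omega(h)}$ with constant probability. Best-of-$N$ sampling then needs $N=e^{\Omega(h)}$, even with a perfect judge.

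**Remark 3.9 (Connections with prior results).** Song et al. (2024) show that DPO and IPO can fail under partial coverage. Kim et al. (2026) prove a KL lower bound for data from a fixed skewed policy, and give a two-round method based on G-optimal design. Han et al. (2026) characterize optimal comparison designs in the regime where the error is of order $1/n$, treating the score bounds as constants. Chen et al. (2025) remove the exponential dependence on $R$ by online exploration, and Zhang et al. (2026) move it to a lower-order term of the online regret. Our results concern purely offline data and budgets below the exponential threshold.

There are also precedents in neighboring problems. Zanette (2021) proves lower bounds against every batch design in linear RL. Improper learning is known to remove exponential constants from prediction in logistic regression (Hazan et al., 2014; Foster et al., 2018; Mourtada and Gaïffas, 2022). In our setting, predicting the labels is easy, and the difficulty lies in passing from predictions to a policy.

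## 4 Analysis

The upper bound rests on a counting argument. Rewards in $[0,R]$ fall into about $s=R/w$ bins, and comparisons within a bin are informative. The difference between two plausible rewards is therefore almost constant on each bin, under the sampling policy. After projection onto the uncertain directions, the data look like $s$ points.

Coverage of order $j$ says that these $s$ points approximately determine every polynomial of degree $j$ on all covered responses. We show that this leaves room for only $\exp(\widetilde O(s^{1/j}))$ distinguishable groups of responses. Hedging over the groups costs the logarithm of their number. The lower bound builds a response set on which this count is tight.

### 4.1 Proof of Theorem 3.3

Fix the data and a prompt for which $V_x$ and $G_x$ are nonempty, and drop $x$ from the notation. Let $\|\cdot\|$ be the norm of $L^2(D_y)$. Set

$$L=CS,\qquad s=\lceil R/w\rceil\le2S,\qquad \eta=S^{-24j},\qquad\rho=\frac1{4sS}.$$

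Every polynomial $p$ of degree at most $j$ in the features satisfies

$$|p(y)|\le\sqrt L\,\|p\|\qquad\text{for all }y\in G.\tag{3}$$

Choose $r_0\in V$ and put $F=\{(r-r_0)/R:r\in V\}$. This is a compact set of affine functions of $\phi$ with values in $[-1,1]$. Partition $\mathcal Y$ into $s$ bins, on each of which $r_0$ varies by at most $w$. Let $\bar f$ be the function obtained by replacing $f$ on each bin by its $D_y$-average, using zero on bins of zero mass.

**Lemma 4.1.** *Every $f\in F$ satisfies $\sqrt L\,\|f-\bar f\|\le\eta$.*

*Proof.* Since $\sigma'(u)\ge e^{-|u|}/4$, for $|u|\le w$ and any $u'$ we have

$$|\sigma(u')-\sigma(u)|\ge\tfrac14e^{-w-1}\min(|u'-u|,1).$$

Let $f=(r-r_0)/R$, and let $y,y'$ share a bin. Apply this inequality with $u=r_0(y)-r_0(y')$ and $u'=r(y)-r(y')$. As $|f(y)-f(y')|\le2$, the right side is at least $e^{-w}|f(y)-f(y')|/22$.

Both $r$ and $r_0$ lie in $V$, so their predicted probabilities are within $4S\epsilon$ of each other in mean square. Let $q_k$ be the mass of bin $k$, and $v_k\le1$ the conditional variance of $f$ on it. Keeping only pairs in a common bin gives

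$$\sum_k2q_k^2v_k\le22^2e^{2w}\cdot4S\epsilon.$$

By Cauchy–Schwarz,

$$\|f-\bar f\|^2=\sum_kq_kv_k\le\sum_kq_k\sqrt{v_k}\le32e^w\sqrt{sS\epsilon}.$$

Hence $L\|f-\bar f\|^2\le46S^2Ce^w\sqrt\epsilon\le S^{8-56j}\le\eta^2$. ∎

Next we describe the remaining uncertainty by $s$ coordinates, using a barycentric spanner (Awerbuch and Kleinberg, 2008).

**Lemma 4.2.** *There are $f_1,\ldots,f_s\in F$ such that $\psi=(f_1,\ldots,f_s)$ has the following property. If $y,y'\in G$ and $\|\psi(y)-\psi(y')\|_\infty\le2\rho$, then $|f(y)-f(y')|\le1/S$ for all $f\in F$.*

*Proof.* The compact set $\{\bar f:f\in F\}$ spans a space of dimension at most $s$. Choose a basis from this set with the largest absolute determinant, and pad it to length $s$ with the zero function. By Cramer's rule, every $f\in F$ has $\bar f=\sum_i\alpha_i\bar f_i$ with $|\alpha_i|\le1$.

The affine function $g=f-\sum_i\alpha_if_i$ has $\bar g=0$. Lemma 4.1 gives $\sqrt L\|g\|\le(s+1)\eta$, so $|g|\le(s+1)\eta$ on $G$ by (3). Thus

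$$|f(y)-f(y')|\le2s\rho+2(s+1)\eta\le1/S.\qquad∎$$

It remains to cover $\psi(G)$. On finite grids, it is known that a large set supports many linearly independent polynomials of low degree (Keevash and Sudakov, 2005; Ben-Eliezer et al., 2012; Nie and Wang, 2015; Golovnev et al., 2024). The next two lemmas give a version of this principle that tolerates errors.

Call a polynomial on $[-1,1]^s$ *$j$-simple* if it is a product of at most $j$ factors of the form $(z_i-a)/2$ with $|a|\le1$. Each factor is bounded by one in absolute value.

**Lemma 4.3.** *Let $b\ge2s$ and $m,j\ge0$ be integers. Let $Z\subset[-1,1]^s$ be a finite set of at least $b^m$ points with pairwise $\ell_\infty$ distances at least $\rho$. Put $M=\sum_{i\le j}\binom mi$. There are $z^1,\ldots,z^M\in Z$ and $j$-simple polynomials $p_1,\ldots,p_M$ with*

$$|p_l(z^l)|\ge(\rho/4)^j,\qquad |p_l(z^k)|\le1/b\quad\text{for }k<l.$$

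*Proof.* We induct on $m$. If $m=0$ or $j=0$, take one point and the polynomial $1$.

Otherwise split $[-1,1]$ into $b$ equal intervals. For each coordinate $i$, let $a_i$ be the midpoint of the interval containing $z_i$ for the most points $z\in Z$. At most one point of $Z$ has $\|z-a\|_\infty<\rho/2$. So for some $i$, the set

$$Z_1=\{z\in Z:|z_i-a_i|\ge\rho/2\}$$

has at least $(b^m-1)/s\ge b^{m-1}$ points. The set $Z_0=\{z\in Z:|z_i-a_i|\le1/b\}$ also has at least $b^{m-1}$ points.

List first the system for $(Z_0,m-1,j)$. Follow it by the system for $(Z_1,m-1,j-1)$, with each of its polynomials multiplied by $(z_i-a_i)/2$. In absolute value, the new factor is at most $1/b$ on $Z_0$, and lies between $\rho/4$ and $1$ on $Z_1$. This gives both inequalities. The length of the list is $M$ by Pascal's identity. ∎

**Lemma 4.4.** *Let $m=\lceil j(2s)^{1/j}\rceil$. Every subset of $\psi(G)$ with pairwise $\ell_\infty$ distances at least $\rho$ has fewer than $S^{23jm}$ points.*

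*Proof.* Take $b=\lceil16s^2(4/\rho)^{2j}\rceil$. Since $16s^2\le S^8$ and $4/\rho\le S^7$, we have $b\le S^{23j}$ and $j\eta\le1/b$.

Suppose there is such a subset with at least $b^m$ points. As $\binom mj\ge(m/j)^j\ge2s$, Lemma 4.3 supplies at least $2s$ points $z^k=\psi(y_k)$, with $y_k\in G$, and polynomials $p_l$. Keep the first $2s$ and form the matrix $A_{lk}=p_l(z^k)$.

We first show that $A$ is close to a matrix of rank at most $s$. By (3) and the Riesz representation theorem, there is $\kappa_k\in L^2(D_y)$ with $\|\kappa_k\|\le\sqrt L$ and $p(y_k)=\langle\kappa_k,p\rangle$ for all feature polynomials $p$ of degree at most $j$. In particular, $A_{lk}=\langle\kappa_k,p_l\circ\psi\rangle$. Define

$$A'_{lk}=\langle\kappa_k,p_l\circ\bar\psi\rangle,\qquad\bar\psi=(\bar f_1,\ldots,\bar f_s).$$

The functions $p_l\circ\bar\psi$ are constant on bins, so $A'$ has rank at most $s$. Replacing the factors of $p_l$ one at a time and using Lemma 4.1 gives $|A_{lk}-A'_{lk}|\le j\eta\le1/b$.

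Now obtain $A''$ from $A$ by setting the entries with $k<l$ to zero. It is triangular, so $|\det A''|\ge(\rho/4)^{2sj}$. Its entries are at most one in absolute value, so its singular values are at most $2s$. It differs from $A'$ by at most $2/b$ in each entry, so its $s$ smallest singular values are at most $4s/b$. Therefore

$$|\det A''|\le(8s^2/b)^s\le2^{-s}(\rho/4)^{2sj},$$

a contradiction. ∎

*Proof of Theorem 3.3.* Take a maximal $\rho$-separated subset of $\psi(G)$, and assign each $y\in G$ to a point of it nearest to $\psi(y)$. By Lemma 4.4, this partitions $G$ into at most $S^{23jm}$ cells. By Lemma 4.2, for every $r\in V$ the function $(r-r_0)/\beta$ varies by at most one on each cell $Y$. Hence, for $y\in Y$,

$$\pi_r(y)\le\frac{\pi_r(y)}{\pi_r(Y)}\le e\,\frac{\pi_{r_0}(y)}{\pi_{r_0}(Y)}.$$

The right side does not depend on $r$, and sums to $e$ over the cell. The normalizing constant in (2) is therefore at most $W=1+eS^{23jm}$. This also holds if $V$ or $G$ is empty. Since $m\le8j(R/w)^{1/j}$, we have $\log W+2\le B$.

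Draw the data, $x\sim D_x$ and $y\sim\pi^\star$. By Markov's inequality, each of the events

$$r^\star(x,\cdot)-\min_{y'}r^\star(x,y')\notin V_x\qquad\text{and}\qquad y\notin G_x$$

has probability at most $1/S$. If neither occurs, then $\pi^\star(y\mid x)/\hat\pi(y\mid x)\le W$. In all cases this ratio is at most $We^S$, because $\hat\pi\ge\mu/W$. Both claims follow. ∎

### 4.2 Proof of Theorem 3.4

Put $t=2j+2$ and $\lambda=\log(10nd)$. By Bertrand's postulate, choose a prime $m$ with

$$\tfrac12\big(R/(6t^4\lambda)\big)^{1/j}\le m\le\big(R/(6t^4\lambda)\big)^{1/j}.$$

Then $h/3072\le m\le h$, so $m/j^2$ exceeds any desired constant when $K$ is large. Let $Q=t^2m^j$.

We use the theorem of Bose and Chowla (1962): for prime $m$, there are integers $0\le b_1,\ldots,b_m<m^j$ whose $j$-term sums, with repetition allowed, are distinct up to reordering. The case $j=1$ is trivial. By padding, the same holds for sums of any fixed smaller number of terms. Taking a level set of such sums follows Graham and Sloane (1980).

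**Lemma 4.5.** *There are $m'\in[m,2m]$, a vector $a\in\mathbb Z^{m'}$ with $\|a\|_\infty\le Q$, and a set $\mathcal I\subset\{0,1\}^{m'}$ of size at least $2^m/(mQ)$ with these properties.*

1. *Members of $\mathcal I$ agree outside the first $m$ coordinates, and $\langle a,z\rangle$ takes a single value $a_0\in[tQ,(t+1)Q)$ on $\mathcal I$.*
2. *If $\delta\in\{-1,0,1\}^{m'}$ has fewer than $t$ nonzero entries and $\langle a,\delta\rangle=0$, then its first $m$ entries vanish.*

*Proof.* For $i\le m$, let $a_i=tb_i+1\le Q/t$. The subset sums are integers in $[0,mQ)$, so at least $2^m/(mQ)$ subsets share a sum. Let $\mathcal I$ consist of their indicator vectors. Append at most $m$ coordinates of weight $\pm Q$, equal to one throughout $\mathcal I$, to move the common sum into $[tQ,(t+1)Q)$.

For the second property, $\sum_{i\le m}a_i\delta_i$ is a multiple of $Q$ with absolute value less than $Q$, so it is zero. Reducing modulo $t$ shows that $\sum_{i\le m}\delta_i=0$. Hence $\sum_{i\le m}b_i\delta_i=0$, with equally many positive and negative entries and at most $j$ of each. The choice of the $b_i$ forces these entries to vanish. ∎

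Call a vector in $\{0,1\}^{m'}$ *light* if it has fewer than $t$ ones. For a secret $z^\star\in\mathcal I$, define

$$u(z^\star)=\gamma a+\lambda(2z^\star-\mathbf 1),\qquad\gamma=2t\lambda.$$

For light $k$ and for $z\in\mathcal I$,

$$|\langle u(z^\star),k\rangle|\le(t-\tfrac12)\gamma Q,\qquad \langle u(z^\star),z\rangle=\gamma a_0+\lambda\|z^\star\|_1-\lambda\|z-z^\star\|_1.\tag{4}$$

All these values lie in $[-t\gamma Q,(t+2)\gamma Q]$. This interval has length at most $3t\gamma Q=6t^4\lambda m^j\le R$, which will verify Assumption 3.1.

To couple experiments, we generate each label by comparing its probability with an independent uniform random variable.

**Lemma 4.6.** *Suppose $k,k'\in\{0,1\}^{m'}$ differ in fewer than $t$ coordinates. A label with reward gap $\langle u(z^\star),k-k'\rangle$ can be reproduced without using $z^\star$, with failure probability at most $1/(10n)$.*

*Proof.* If $\langle a,k-k'\rangle=0$, Lemma 4.5 shows that the gap does not depend on $z^\star$. Otherwise the gap has the sign of $\langle a,k-k'\rangle$, and magnitude at least $\gamma-t\lambda\ge\lambda$. Reporting that sign fails with probability at most $e^{-\lambda}$. ∎

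**Lemma 4.7.** *Consider a prompt at which $\mu$ is uniform on at most $4^md^t$ responses and $r^\star(y)=\langle u(z^\star),k(y)\rangle$. Suppose each $z\in\mathcal I$ equals $k(y)$ for exactly one $y$, and all other vectors $k(y)$ are light. Suppose also that, with probability at least $0.8$, the output $\hat\pi$ equals a distribution $\tilde\pi$, where $z^\star$ is uniform on $\mathcal I$ and independent of $(\tilde\pi,k)$. Then $\mathbb E\,\mathrm{KL}(\pi^\star\|\hat\pi)\ge m/6$.*

*Proof.* Let $y^\star$ be the response with $k(y^\star)=z^\star$. By (4) and $\beta\le1$,

$$\sum_{y\ne y^\star}\frac{\pi^\star(y)}{\pi^\star(y^\star)}\le(1+e^{-\lambda})^m-1+4^md^te^{-t\lambda Q}\le1.$$

So $\pi^\star(y^\star)\ge1/2$. Independence gives $\mathbb E\,\tilde\pi(y^\star)\le1/|\mathcal I|$. By Markov's inequality and a union bound, $\hat\pi(y^\star)\le10/|\mathcal I|$ with probability at least $0.7$.

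For any set of responses $Y$, data processing gives

$$\mathrm{KL}(\pi^\star\|\hat\pi)\ge\pi^\star(Y)\log\frac1{\hat\pi(Y)}-\log2.\tag{5}$$

On the preceding event, the divergence is therefore at least $\frac12\log(|\mathcal I|/40)$. This is at least $m/4$, because $|\mathcal I|\ge2^m/(t^2m^{j+1})$ and $m/j^2$ is large. ∎

*Proof of Theorem 3.4(a).* Let $\mathcal Y$ consist of $\mathcal I$ and the $N\le(3m)^j$ binary vectors with at most $j$ ones. Let $D_y$ be uniform on these $N$ vectors, and let $\mu$ be uniform on $\mathcal Y$. Take $\phi(y)=y$ and $\theta^\star=u(z^\star)$, padded with zeros, where $z^\star$ is uniform on $\mathcal I$.

On the binary cube, a polynomial $p$ of degree at most $j$ has a multilinear form with $N$ coefficients. By Möbius inversion, each coefficient is a signed sum of at most $2^j$ values of $p$ on the support of $D_y$. Each such value is at most $\sqrt N\|p\|$ in absolute value. Hence

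$$\Lambda_j\le4^jN^3\le(108m^3)^j\le m^{4j}\le R^4.$$

Every sampled pair differs in at most $2j<t$ coordinates. By Lemma 4.6, the whole dataset can be reproduced without $z^\star$ with probability at least $0.9$. Apply Lemma 4.7, with $\tilde\pi$ the output on the reproduced data. ∎

Against an arbitrary design, we must also hide which responses are not light.

*Proof of Theorem 3.4(b) and (c).* The condition on $n$ implies $d\ge Kh^2$. Choose a prime $q\in[d/(4m'),d/(2m')]$, so that $q\ge m'$. Let $J=q$ in case (b) and $J=1$ in case (c). Since $q/(2m')\ge d/(32h^2)$, in both cases

$$\frac nJ\Big(\frac{2m'}q\Big)^t\le0.1.\tag{6}$$

Let $\mathcal C\subset\mathbb F_q^{m'}$ be the Reed–Solomon code formed by evaluating polynomials of degree less than $t$ at $m'$ distinct points. Distinct codewords agree in fewer than $t$ places. Any $t$ coordinates of a uniform codeword are independent and uniform.

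*The problem.* Let $U$ be a set of $q-1+J$ symbols. A prompt is a tuple $x=(x_1,\ldots,x_{m'})$ of injections $\mathbb F_q\to U$. Let $\mathcal Y=\mathcal I\times\mathcal C$, let $\mu$ be uniform, and put

$$\phi\big(x,(z,v)\big)=\sum_{i=1}^{m'}z_i\,e_{i,\,x_i(v_i)},$$

where the $e_{i,\cdot}$ are the standard basis vectors of $\mathbb R^{[m']\times U}$. The dimension is $m'|U|\le d$.

*The random instance.* Draw the following independently and uniformly:

- a codeword $T\in\mathcal C$;
- secrets $z^{\star1},\ldots,z^{\star J}\in\mathcal I$;
- for each $i$, a bijection $\tau_i:(\mathbb F_q\setminus\{0\})\sqcup\{*_1,\ldots,*_J\}\to U$.

Let $D_x$ be uniform on the prompts $x^1,\ldots,x^J$ defined by

$$x^g_i(T_i)=\tau_i(*_g),\qquad x_i^g(\zeta)=\tau_i(\zeta-T_i)\quad\text{for }\zeta\ne T_i.$$

Set $\theta^\star_{i,\tau_i(*_g)}=u_i(z^{\star g})$, and set all other entries to zero. Then

$$r^\star\big(x^g,(z,v)\big)=\langle u(z^{\star g}),k(z,v)\rangle,\qquad k_i(z,v)=z_i\mathbf 1\{v_i=T_i\}.$$

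We have $k(z,T)=z$, and $k(z,v)$ is light for $v\ne T$. So Assumption 3.1 holds.

*Few samples reveal a secret.* Fix $g$. Given $T$, the prompt $x^g$ is a uniform tuple of injections, so $x^g$ is independent of $T$. The pair $(z,v),(z',v')$ chosen by the design for any sample at $x^g$ is therefore independent of $T$. In case (c) this remains true when the design knows $D_x$, which is then the point mass at $x^1$.

Call a sample *revealing* if $T_i\in\{v_i,v'_i\}$ for at least $t$ indices $i$. A sample at $x^g$ is revealing with probability at most $\binom{m'}t(2/q)^t$. By (6), with probability at least $0.9$ there is no revealing sample at $x^g$.

Modify the dataset as follows. At $x^g$, give revealing samples the label $1$. For the other samples there, the two vectors $k$ differ in fewer than $t$ coordinates, so reproduce their labels by Lemma 4.6. Leave samples at other prompts unchanged, since their labels do not involve $z^{\star g}$.

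The modified dataset equals the real one with probability at least $0.8$. Together with $x^g$ and $T$, it is independent of $z^{\star g}$. Lemma 4.7 gives expected divergence at least $m/6$ at $x^g$. Averaging over $g$, some realization of $(\theta^\star,D_x)$ has risk at least $m/6\ge ch$. ∎

## 5 Discussion

When preference labels saturate, both the design and the form of the output matter. Designs that control only feature covariances can leave nearly all of the initial error. Higher-order designs reduce it to a fractional power of $R$, but the learner must leave the log-linear class to benefit. This gives a statistical reason to return a mixture of plausible policies after offline training.

Several gaps remain. Corollary 3.6(a) leaves a factor $\log R$. When the designer knows the prompt distribution, our bounds locate each transition only to within one power of $d$. Theorem 3.5 does not apply to larger policy classes that can represent mixtures. Finally, the results are worst-case and statistical. We have not run experiments, and we do not give efficient algorithms for the design or for (2) on large response spaces.

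## Appendix A: Proof of Theorem 3.5

Put $R_0=R/21$, $H=R_0/\beta$ and $k=\min(d-1,\lfloor R_0/100\rfloor)$. The responses are a default $y_0$ and the pairs $(v,i)\in\{\pm1\}^k\times\{1,2,3\}$. We call $i$ the *type*. The features are

$$\phi(y_0)=0,\qquad\phi(v,1)=(v/k,0),\qquad\phi(v,2)=(0,1),\qquad\phi(v,3)=\tfrac23(v/k,1).$$

Let $\mu(v,i)=e^{-H}$, and give $y_0$ the remaining mass, which is at least $1/2$. Draw $T\in\{\pm1\}^k$ and $\xi\in\{2,15\}$ independently and uniformly, and set $\theta^\star=R_0(6T,\xi)$. All rewards lie in $[-6R_0,15R_0]$, so Assumption 3.1 holds.

**The benchmark depends on $\xi$.** If $\xi=2$, the largest rewards of the three types are $6R_0$, $2R_0$ and $16R_0/3$. If $\xi=15$, they are $6R_0$, $15R_0$ and $14R_0$. Since $k\le H/100$ and $H$ is large, $\pi^\star$ gives mass at least $1/2$ to type 1 in the first case, and to type 2 in the second.

**The data do not reveal $\xi$.** The design is independent of $T$. By Hoeffding's inequality, all sampled vectors satisfy $|\langle v,T\rangle|\le k/30$, except with probability $4ne^{-k/1800}$.

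On this event, group $y_0$ with type 1. For both values of $\xi$, sampled rewards increase from this group to type 3 and then to type 2, with gaps of at least $R_0/2$. Reward differences within a group do not involve $\xi$.

Replace every label between groups by the outcome given by this order. The resulting dataset is independent of $\xi$. It differs from the real one with probability at most

$$n\big(4e^{-k/1800}+e^{-R_0/2}\big)\le0.1.$$

**No member of $\Pi$ covers both cases.** For $\pi\in\Pi$, the function $g=\log(\pi/\mu)$ is affine in $\phi$. Therefore

$$2g(v,1)+2g(v,2)=3g(v,3)+g(y_0)\le3H+\log2,$$

which gives $\pi(v,1)\pi(v,2)\le\sqrt2\,e^{-H/2}$. Since $\pi(v,2)$ does not depend on $v$,

$$\pi(\text{type }1)\,\pi(\text{type }2)\le\sqrt2\cdot4^ke^{-H/2}\le e^{-H/3}.$$

So one of these two types has mass at most $e^{-H/6}$.

It follows that, with probability at least $1/2-0.1$, a proper learner gives mass at most $e^{-H/6}$ to the type favored by $\pi^\star$. By (5), its average risk is at least $0.4(H/12-\log2)\ge cS$. ∎

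## Appendix B: Proof of Corollary 3.6

We use a standard regression bound (Györfi et al., 2002, Theorem 11.5). Suppose a class of $[0,1]$-valued functions contains the regression function of a binary label, and its subgraphs have VC dimension $v$. Then least squares on $n\ge2$ samples has expected squared error $O(v\log n/n)$.

Apply this to the closure of the class of functions $\sigma(\langle\theta,\phi(x,y)-\phi(x,y')\rangle)$, for which $v=O(d)$. Under the design of order $j$ and with $\beta=1$, Theorem 3.3 then applies whenever

$$\frac n{\log n}\ge K\,d\binom{d+j}j^2e^{2w}R^{112j}.\tag{7}$$

**Part (a).** Take $w=\frac14(\alpha-2j-1)\log d$, which lies in $[1,R]$ for large $d$. The right side of (7) is $d^{(\alpha+2j+1)/2+o(1)}$, so (7) holds for large $d$ and gives the upper bound.

For the lower bound, $h\asymp(R/\log d)^{1/j}$ tends to infinity and equals $d^{o(1)}$. Since $\alpha<2j+3$, Theorem 3.4(b) applies for large $d$.

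**Part (b).** Take $w=1$ in (7). For the second statement, take $j=\lceil\log R\rceil$.

**Part (c).** Take $j=\lfloor\log R/((a+3)\log\log R)\rfloor$, and suppose $n\le R^j$. For large $R$ we have $\log(10nd)\le\log^2R$, and hence

$$(\log R)^{a+5/2}\le h\le R^{o(1)}.$$

Thus $Kj^2\le h\le d/2$ and $n\le(d/(Kh^2))^{2j+2}$. Theorem 3.4(c) gives $\mathfrak M\ge ch>(\log R)^a$. ∎
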